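# Solving the Slice Permutation Problem in Tensor SVD: Exact Recovery of the Slice Order from One Small Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor recovery based on the tensor singular value decomposition (t-SVD) depends on the order of the frontal slices. The natural remedy, minimizing the tubal rank jointly over the tensor and a permutation, has been regarded as intractable and replaced by an orthogonal relaxation. We show that the permutation model can be solved exactly. For every fixed tubal rank $r$, a polynomial-time algorithm recovers the order of any number $q$ of shuffled slices, up to the symmetries of the transform, from one $(r+1)\times(r+1)$ window of each slice. It covers the Fourier and cosine transforms and requires no smoothness. It assumes that the low-rank factors are slightly random and that the window is known to polynomially many bits. Consequently, a shuffled $n_1\times n_2\times q$ tensor can be completed from $(r(n_1+n_2-r)+1)q$ entries, only $q$ more than its number of degrees of freedom. In contrast, every orthogonally relaxed model fails as soon as one pixel is missing in $n_1n_2$ slices, and the permutation model is NP-hard on worst-case inputs.

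## 1 Introduction

The t-SVD [3] applies a fixed transform, such as the Discrete Fourier Transform (DFT) or the Discrete Cosine Transform (DCT), along the third mode of a tensor and measures the ranks of the transformed slices. Exact completion is well understood when the slices arrive in the right order [4,5,6]. When they are shuffled, the transformed slices are in general no longer of low rank. This is known as slice permutation variability (SPV) [2,8].

Existing approaches fall into three groups.

1. *Reordering by smoothness.* Zheng et al. [2] order the slices along a short Hamiltonian cycle. This relies on neighbouring slices being similar, which low tubal rank does not imply.
2. *Learning the transform.* Zheng et al. [1, Eq. (4)] formulate completion with a learnable permutation. Because of its binary constraints, they relax the permutation to an orthogonal matrix and prove conditional convergence to a KKT point. Tensor Q-rank [7] also learns an orthogonal transform.
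3. *Finding low-rank matrices in a subspace.* Algebraic algorithms [9,10,11,12] can find the transformed slices inside the span of the observed ones. They need $q\le n_1n_2$, since more generic slices than that span the whole matrix space.

For long sequences without smoothness, such as large collections of small images, it was therefore unknown whether the order can be computed efficiently and whether the relaxation loses anything. This paper answers both questions. The contributions are as follows.

- We give an algorithm that recovers an unknown unitary transform with entries from a known finite set, using only $(r+1)^2$ tubes. The number of slices is unrestricted (Theorem 1).
- We deduce that, for fixed $r$, the permutation model reduces in polynomial time to the ordered problem. Shuffling then costs at most $q$ additional entries (Theorem 2). The method extends to higher-order tensors and to mixtures of several scenes.
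- We prove that the relaxed models of [1], including the multi-objective one, need a sampling rate tending to one when $q/(n_1n_2)\to\infty$ (Theorem 3). We also prove that the permutation model is NP-hard in the worst case, already for $2\times2$ slices (Theorem 4).

The algorithm combines two known tools. The first is the linearization of minors [9,10]. The second is lattice basis reduction [13], used as in the subset-sum algorithms of [14]. Lattice methods have been applied to shuffled linear regression [15], to regression over rationally independent alphabets [16], and to clustering [17]. Our setting differs in that no factor of the tensor is known, there are many planted relations, and the entries of the transform may satisfy arbitrary exact or approximate integer relations. We handle this by recovering the whole space of relations at once.

## 2 Tensor Completion with an Unknown Slice Order

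Table 1 lists the notation. Throughout, $q\ge2$, $r\ge1$ and $n_1,n_2\ge r+1$.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $X_1,\dots,X_q$ | frontal slices of $\mathcal X\in\mathbb R^{n_1\times n_2\times q}$ |
| $\mathcal X(z)$ | $\sum_j z_jX_j$, for $z\in\mathbb C^q$ |
| tube | the vector $(X_j(a,b))_{j\in[q]}$ of one pixel $(a,b)$ |
| window | the index set $[r+1]\times[r+1]\times[q]$ |
| $\Psi_\Omega$ | restriction to the observed index set $\Omega$ |
| $c\cdot v$ | the bilinear product $\sum_Jc_Jv_J$ |
| $\Vert\cdot\Vert$ | Euclidean norm of a vector, operator norm of a matrix |
| $\mathrm{Tr}_{>1}$ | partial trace over all tensor factors except the first |

### 2.1 Tensor Completion Problem

Let $F$ be a known unitary matrix whose rows $f_k$, written as column vectors, form a set closed under complex conjugation. An *order* is a bijection $\pi$ from the slices to the columns of $F$. Put $f_k^\pi(j)=f_k(\pi(j))$. The tubal rank and the tensor nuclear norm (TNN) in this order are

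$$\operatorname{rank}_\pi(\mathcal X)=\max_k\operatorname{rank}\mathcal X(f_k^\pi),\qquad \mathrm{TNN}_\pi(\mathcal X)=\sum_k\|\mathcal X(f_k^\pi)\|_* .$$

If the true order $\pi$ of the data $\mathcal M$ is known, the completion problem is

$$\min_{\mathcal X}\ \operatorname{rank}_\pi(\mathcal X)\quad\text{s.t.}\quad\Psi_\Omega(\mathcal X)=\Psi_\Omega(\mathcal M).\tag{1}$$

### 2.2 The Permutation Model and Its Relaxation

If the order is unknown, the model of [1, Eq. (4)] is

$$\min_{\mathcal X,\ \pi'}\ \operatorname{rank}_{\pi'}(\mathcal X)\quad\text{s.t.}\quad\Psi_\Omega(\mathcal X)=\Psi_\Omega(\mathcal M).\tag{2}$$

Its relaxation is

$$\min_{\mathcal X,\ O^TO=I}\ g(\mathcal X\times_3O)\quad\text{s.t.}\quad\Psi_\Omega(\mathcal X)=\Psi_\Omega(\mathcal M),\tag{3}$$

where $g$ is the tubal rank or the TNN. The latter choice is called TC-SL in [1].

**Definition 1.** Two orders $\pi,\pi'$ are *equivalent* if the vectors $f_k^{\pi'}$ coincide with the vectors $f_k^\pi$ up to relabelling and unimodular scalars.

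Equivalent orders define the same tubal rank and the same TNN on all tensors, so equivalence is the best one can ask for. For the DFT it means $\pi'=a\pi+b \pmod q$ with $\gcd(a,q)=1$, as one sees by comparing the rows of frequency one.

### 2.3 Data Model

Let $u_1,\dots,u_q$ be an orthonormal basis of $\mathbb C^q$ that is closed under conjugation. In the permutation model, $u_k=f_k^\pi$. We assume

$$\mathcal M(u_k)=A_kB_k^T,\qquad A_k\in\mathbb C^{n_1\times r_k},\quad B_k\in\mathbb C^{n_2\times r_k}.\tag{4}$$

The factors are real when $u_k$ is real, and conjugate vectors have conjugate factors. Hence the slices $M_j=\sum_k\overline{u_k(j)}A_kB_k^T$ are real.

The *parameters* are the entries of the real factors, together with the real and imaginary parts of the entries of $A_k,B_k$ for one $k$ from each conjugate pair.

**Assumption A.** The parameters are independent and have densities bounded by $\varrho\ge1$.

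This includes Gaussian factors. It also includes arbitrary factors perturbed by independent Gaussian noise. Only $\log\varrho$ enters our bounds, so the perturbation may be exponentially small.

**Definition 2.** Let $\Sigma$ be a finite subset of the closed unit disc. The basis has *height at most $H\ge1$ over $\Sigma$* if, for each $k$, there is a scalar $t_k$ with $|t_k|\ge1$ such that every entry of $t_ku_k$ is an integer combination of $\Sigma$ whose coefficients have $\ell_1$-norm at most $H$.

Every shuffle of $F$ has height $1$ over the set of entries of $F$, which has at most $q^2$ elements. Every basis proportional to integer vectors with entries of modulus at most $H$ has height at most $H$ over $\{1\}$.

## 3 Recovery Algorithm

### 3.1 From Minors to the Transform

Put $D=r+1$. For $d\le D$ and $J=(j_1,\dots,j_d)\in[q]^d$, define

$$c_J=\det\big[M_{j_s}(s,t)\big]_{s,t\le d}.$$

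These numbers depend only on the window. By multilinearity,

$$c\cdot(z_1\otimes\dots\otimes z_d)=\det\big[\mathcal M(z_s)(s,t)\big]_{s,t\le d}.\tag{5}$$

For $\kappa=(k_1,\dots,k_d)$ write $u_\kappa=u_{k_1}\otimes\dots\otimes u_{k_d}$. Call $\kappa$ *overfull* if some $k$ occurs in it more than $r_k$ times. The corresponding rows in (5) then lie in a space of dimension at most $r_k$, so $c\cdot u_\kappa=0$. Thus $c$ annihilates

$$\mathcal R_d=\operatorname{span}\{u_\kappa:\ \kappa\text{ overfull}\}.$$

Let $\Pi_d$ be the orthogonal projector onto $\mathcal R_d$. The algorithm computes $\Pi_d$ from this single linear equation, and then extracts the vectors $u_k$.

- **Calculate $\Pi_d$.** Let $L=(q|\Sigma|)^d$. Index $\mathbb Z^L$ by pairs $(J,\sigma)\in[q]^d\times\Sigma^d$, and define
$$v(y)_J=\sum_{\sigma}y_{J,\sigma}\,\sigma_1\cdots\sigma_d .$$
Choose integers $a_{J,\sigma},b_{J,\sigma}$ within $1$ of the real and imaginary parts of $Q\,\sigma_1\cdots\sigma_d\,c_J$. Run the LLL algorithm [13] on the lattice
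$$\Lambda=\{(y,\ a\cdot y,\ b\cdot y):\ y\in\mathbb Z^L\}.$$
Keep the reduced basis vectors of norm at most $T$, and let $y_1,\dots,y_w$ be their first blocks. Let $\tilde V$ be a rational matrix within $\varepsilon$ of $V=[v(y_1),\dots,v(y_w)]$. Set
$$\tilde\Pi_d=I-\tau(\tilde V\tilde V^*+\tau I)^{-1}.\tag{6}$$

- **Separate the ranks.** Starting from $P_1=I$, set
$$\Xi_d=P_d^{\otimes d}\,\Pi_d,\qquad P_{d+1}=P_d-\mathrm{Tr}_{>1}\,\Xi_d .\tag{7}$$

- **Calculate the vectors.** Let $G$ be a Hermitian $q\times q$ matrix whose $q^2$ real coordinates are independent and uniform on $[-1,1]$. For $d\ge2$, diagonalize
$$C_d=\mathrm{Tr}_{>1}\big[\Xi_d\,(I\otimes G\otimes I^{\otimes(d-2)})\big].\tag{8}$$
This random contraction is a standard device in tensor decomposition [18].

Given a failure probability $\delta$ and an accuracy $\eta$, both in $(0,1/2)$, the constants are

$$\gamma=\frac{\delta}{2q^3},\qquad K=4Dq^D,\qquad \xi=\frac{\eta\gamma}{24K^D},\qquad T=2^{L+1}LH^d,\qquad \Gamma=(LT)^L,$$

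$$\theta=\frac{\delta}{8dD\varrho(3T)^L},\qquad \tau=\frac{\xi}{2L\Gamma^2},\qquad\varepsilon=\frac{\xi\tau}{12LT},\qquad Q=\Big\lceil\frac{3L^2T}{\varepsilon\,\theta^{2d}}\Big\rceil .$$

> **Algorithm 1: Lattice-based recovery of the transform**
>
> **Input:** the window of $\mathcal M$, the set $\Sigma$, and $r,H,\varrho,\delta,\eta$.
>
> 1. Draw $G$. For $d=1,\dots,D$, perform steps 2–4.
> 2. Compute $\tilde\Pi_d$ by (6).
> 3. Evaluate (7) with $\tilde\Pi_d$ in place of $\Pi_d$, rounding the new $P_{d+1}$ to accuracy $\xi$.
> 4. If $d\ge2$, evaluate (8) with $G$ rounded to accuracy $\xi$, and take the Hermitian part. For each eigenvalue of modulus at least $\gamma/2$, output the rank $d-1$ and the eigenprojector, computed to accuracy $\eta/2$.

#### Computational Complexity

All matrices have dimension at most $L_*+2$, where $L_*=(q|\Sigma|)^{r+1}$. Lattice reduction [13], rational matrix inversion and the computation of separated eigenvectors [19] take time polynomial in the dimension and the bit length. Hence the running time is polynomial in $L_*$ and in the precision $B$ defined below. It does not depend on $n_1$ or $n_2$.

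#### Recovery Analysis

**Theorem 1.** *Let $\mathcal M$ satisfy (4) and Assumption A, with an unknown basis of height at most $H$ over a known set $\Sigma$. For every $R\ge2$ there is*

$$B=O\big(rL_*(L_*+r\log H)+r\log(\varrho R/\delta)+\log(1/\eta)\big)$$

*such that the following holds with probability at least $1-\delta$.*

*Suppose that the entries of the window have modulus at most $R$, and that they and the elements of $\Sigma$ are given with arbitrary errors of size at most $2^{-B}$. Then Algorithm 1 outputs one pair $(r_k,\tilde E_k)$ for each $k$ with $1\le r_k\le r$, and nothing else, and*

$$\|\tilde E_k-u_ku_k^*\|\le\eta .$$

*The running time is $\mathrm{poly}(L_*,B)$.*

All proofs are in the supplementary material. Theorem 1 imposes no relation between $q$ and $n_1,n_2$, and no arithmetic condition on $\Sigma$. Slices of rank zero or of rank above $r$ may be present.

### 3.2 Solving the Permutation Model

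Let $\Sigma$ be the set of entries of $F$. Let $\Delta\le1$ be a known positive lower bound on the distance between distinct numbers of the form $\sigma\overline{\sigma'}$ with $\sigma,\sigma'\in\Sigma$.

**Theorem 2.** *Suppose that some row of $F$ has pairwise distinct entries. Let $\mathcal M$ satisfy (4) and Assumption A with $u_k=f_k^\pi$ for an unknown order $\pi$. Let $\Omega$ contain the window, whose entries have modulus at most $R$.*

*(i) If $1\le r_k\le r$ for all $k$, then an order equivalent to $\pi$ is computed exactly with probability at least $1-\delta$. The running time and the number of input bits needed are $q^{O(r)}\,\mathrm{poly}\log(\varrho R/(\delta\Delta))$.*

*(ii) If $r_k=r$ for all $k$, then almost surely the minimizers of (2) are exactly the pairs $(\mathcal X,\pi')$ in which $\pi'$ is equivalent to $\pi$ and $\mathcal X$ minimizes (1).*

*(iii) Let $r_k=r$ for all $k$, and let $\Omega$ consist of the first $r$ rows, the first $r$ columns and the pixel $(r+1,r+1)$ of every slice, so that*

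$$|\Omega|=\big(r(n_1+n_2-r)+1\big)q .$$

*Then almost surely $\mathcal M$ is the only tensor minimizing (2). It is obtained from the order in (i) by inverting $q$ matrices of size $r\times r$.*

*(iv) For the DFT, the conclusion of (i) holds if just one frequency $k$ coprime to $q$ satisfies $1\le r_k\le r$. The other ranks are arbitrary.*

*The DFT and the DCT satisfy the hypothesis on $F$, with $\Delta=4/q^2$ and $\Delta=8^{-4q}/(2q)$ respectively.*

The tensors with all $r_k=r$ form a manifold of dimension $r(n_1+n_2-r)q$. Fewer entries cannot determine a generic such tensor even when the order is known, so (iii) is optimal up to $q$ entries. The window is also minimal: a window with at most $r$ rows or columns has tubal rank at most $r$ in every order.

After (i), the TNN in the recovered order is the same function as the TNN in the true order. Thus every guarantee for ordered TNN minimization transfers to shuffled data, at the price of $(r+1)^2q$ further entries. An example is the bound $O(rnq\log^2(nq))$, with $n=\max(n_1,n_2)$, for random entries of an incoherent tensor [5].

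Any $r+1$ rows and $r+1$ columns chosen independently of $\mathcal M$ can serve as the window. If whole tubes are sampled independently with probability $p$, a complete window exists with probability at least $1-(1-p^{D^2})^{\lfloor n_1/D\rfloor\lfloor n_2/D\rfloor}$.

**Corollary 1.** *Under Assumption A, with all transformed slices of rank between $1$ and $r$, the bounds of Theorem 2(i) also hold for the following tasks.*

*(a) Recovering, up to equivalence, the orders of all modes $3,\dots,h$ of an $h$-th order tensor that is shuffled separately along each of them. Each transform is as in Theorem 2, and $q$ is the product of the lengths of these modes.*

*(b) Separating and ordering a shuffled union of several sequences of unknown lengths, each of which follows the model under its own DFT.*

## 4 Comparison with Relaxed and Worst-Case Models

### 4.1 The Orthogonal Relaxation

**Theorem 3.** *Let $\mathcal M$ satisfy (4) and Assumption A with all $r_k\ge1$, and put $m=n_1n_2$. Suppose that some tube has at least $m$ entries outside $\Omega$. Then almost surely there is an orthogonal matrix $O$ such that $\mathcal M'=\mathcal M\times_3O$ satisfies*

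$$\mathcal M'\ne\mathcal M,\qquad \Psi_\Omega(\mathcal M')=\Psi_\Omega(\mathcal M).$$

*Hence $\mathcal M$ is not the unique minimizer of any objective that is invariant under orthogonal transformations of the third mode.*

Both versions of (3) are invariant in this way. So is every component of the multi-objective model of [1] with a learned third-mode transform, because slices containing the third mode are only multiplied by an orthogonal matrix. Therefore $\mathcal M$ and $\mathcal M'$ have the same vector of objectives. The theorem also applies to Tucker ranks, sums of nuclear norms of unfoldings, and the CP nuclear norm.

All these models need at least $m(q-m+1)$ observed entries. Under independent sampling at rate $p$, a Chernoff bound shows that they fail with probability at least $1-e^{-m/4}$ once $(1-p)q\ge2m$. Revealing the window does not help, provided some tube lies outside it.

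For example, take $32\times32$ slices, $r=2$ and $q=10^5$. The permutation model determines the tensor from about $12.2\%$ of its entries, whereas each relaxed model needs more than $98.9\%$.

### 4.2 Worst-Case Inputs

**Theorem 4.** *Given a fully observed integer tensor of size $2\times2\times q$ with entries bounded by a polynomial in $q$, it is NP-hard to decide whether some order has tubal rank at most $1$ under the DFT.*

Thus the difficulty anticipated in [1] is real in the worst case. Unless $\mathrm P=\mathrm{NP}$, some assumption on the data is needed to solve (2) efficiently.

## 5 Conclusions

For long sequences, the discrete constraint in the permutation model carries information that the orthogonal relaxation discards. For fixed rank and slightly random factors, that constraint can be exploited in polynomial time, with almost no additional samples.

The result has three limitations. The exponent of the running time grows with $r$. The tolerated noise is exponentially small, as is usual for lattice methods, so this is an exact-recovery theorem and not a practical method for natural images. Finally, one window must be fully observed. Whether long shuffled sequences can be ordered efficiently under inverse-polynomial noise, or from independently sampled entries alone, remains open.

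## Supplementary Material

### A Proof of Theorem 1

The first lemma shows that a fixed vector outside $\mathcal R_d$ is unlikely to be nearly annihilated by $c$.

**Lemma 1.** *For every fixed $v\in(\mathbb C^q)^{\otimes d}$ and every $\theta>0$,*

$$\Pr\big[\,|c\cdot v|<q^{-d/2}\operatorname{dist}(v,\mathcal R_d)\,\theta^{2d}\,\big]\le4d\varrho\theta .$$

*Proof.* We may assume $v\notin\mathcal R_d$. Write $v=\sum_\kappa\lambda_\kappa u_\kappa$. Some $\kappa$ that is not overfull has

$$\lambda:=|\lambda_\kappa|\ge q^{-d/2}\operatorname{dist}(v,\mathcal R_d).$$

Regard the entries of all $A_k,B_k$, $k\in[q]$, as independent formal variables. They are obtained from the parameters by an invertible complex-linear substitution, which pairs $x+iy$ with $x-iy$. By (4) and (5),

$$c\cdot u_\kappa=\sum_{\phi\in S_d}\operatorname{sgn}(\phi)\prod_{s=1}^d\ \sum_{\ell=1}^{r_{k_s}}A_{k_s}(s,\ell)\,B_{k_s}(\phi(s),\ell).$$

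Let $\ell_s$ be the number of occurrences of $k_s$ among $k_1,\dots,k_s$. Then $\ell_s\le r_{k_s}$, and the pairs $(k_s,\ell_s)$ are distinct. Consider the monomial

$$\prod_{s=1}^d A_{k_s}(s,\ell_s)\,B_{k_s}(s,\ell_s).$$

Its $A$-variables determine the tuple $\kappa$ and the indices $\ell_s$. Its $B$-variables then force $\phi$ to be the identity. So its coefficient in $c\cdot v$ is exactly $\lambda_\kappa$.

Each monomial of $c\cdot v$ contains one variable from each of the first $d$ rows of the $A$-factors, and one from each of the first $d$ rows of the $B$-factors. Hence, in the real parameters, $c\cdot v$ is multilinear and homogeneous of degree $2d$.

Differentiation with respect to a formal variable is $\partial_x$ or $\frac12(\partial_x\pm i\partial_y)$. So $\lambda_\kappa$ is a combination of coefficients of real monomials, with weights of total modulus at most $1$. Therefore some real monomial $x_1\cdots x_{2d}$ has a coefficient of modulus at least $\lambda$.

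Put $p_0=c\cdot v$ and $p_i=\partial_{x_i}p_{i-1}$. Then $p_{2d}$ is a constant of modulus at least $\lambda$. If $|p_0|<\lambda\theta^{2d}$, there is an $i$ with

$$|p_{i-1}|<\lambda\theta^{2d-i+1},\qquad|p_i|\ge\lambda\theta^{2d-i}.$$

Now $p_{i-1}=x_ip_i+p'$, where neither $p_i$ nor $p'$ involves $x_i$. Given the other parameters, the displayed event confines $x_i$ to an interval of length at most $2\theta$. Its probability is at most $2\varrho\theta$. Summing over the $2d$ values of $i$ proves the lemma. ∎

**Lemma 2.** *For each $d\le D$, with probability at least $1-\delta/(2D)$, the matrix (6) satisfies $\|\tilde\Pi_d-\Pi_d\|\le\xi$ for all admissible choices of $a$, $b$ and $\tilde V$.*

*Proof.* By the choice of $a$ and $b$, every $y\in\mathbb Z^L$ satisfies

$$\big|a\cdot y+i\,b\cdot y-Q\,c\cdot v(y)\big|\le\sqrt2\,\|y\|_1 .\tag{9}$$

*Step 1: the kept vectors are close to $\mathcal R_d$.* There are at most $(3T)^L$ integer vectors $y$ with $\|y\|\le T$. By Lemma 1 and a union bound, with probability at least $1-\delta/(2D)$ all of them satisfy

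$$\operatorname{dist}(v(y),\mathcal R_d)\le q^{d/2}\theta^{-2d}\,|c\cdot v(y)| .$$

This event does not depend on the input errors. For a kept vector, (9) gives $Q|c\cdot v(y_i)|\le T+\sqrt{2L}\,T\le3\sqrt L\,T$. Put $V_0=\Pi_dV$. Since $q^d\le L$ and $w\le L$,

$$\|V-V_0\|\le3L^{3/2}T\theta^{-2d}/Q\le\varepsilon .\tag{10}$$

Also $\|v(y_i)\|\le\|y_i\|_1\le\sqrt L\,T$, so $\|V_0\|\le\|V\|\le LT$.

*Step 2: the kept vectors generate $\mathcal R_d$ with bounded coefficients.* Let $\kappa$ be overfull, and put $t_\kappa=\prod_st_{k_s}$. Multiplying the representations in Definition 2 gives an integer vector $y^\kappa$ with

$$v(y^\kappa)=t_\kappa u_\kappa,\qquad\|y^\kappa\|_1\le(qH)^d\le LH^d .$$

Since $c\cdot u_\kappa=0$, (9) shows that the corresponding lattice vector $x$ has $\|x\|\le2LH^d$.

Let $\beta_1,\dots,\beta_L$ be the reduced basis and $\beta_i^\circ$ its Gram–Schmidt vectors. By [13, (1.7)], $\|\beta_j\|^2\le2^{i-1}\|\beta_i^\circ\|^2$ for $j\le i$. Write $x=\sum_{j\le i}\alpha_j\beta_j$ with integers $\alpha_j$ and $\alpha_i\ne0$. Then $\|\beta_i^\circ\|\le\|x\|$, so $\|\beta_j\|\le T$ for every $j\le i$. Thus $x$ is a combination of kept vectors.

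The kept vectors are linearly independent integer vectors, so their Gram determinant is at least $1$. The singular values of their matrix are at most $LT$, so the smallest is at least $(LT)^{-(L-1)}$. Hence

$$\|\alpha\|\le2LH^d(LT)^{L-1}\le\Gamma .$$

As $|t_\kappa|\ge1$, the vector $u_\kappa$ is the image under $V$, and so under $V_0$, of a vector of norm at most $\Gamma$.

Expand a unit vector $z\in\mathcal R_d$ in the overfull $u_\kappa$. This gives $z=V_0\alpha'$ with $\|\alpha'\|\le\sqrt L\,\Gamma$, and therefore $\|V_0^*z\|\ge1/(\sqrt L\,\Gamma)$. So $V_0V_0^*$ vanishes on $\mathcal R_d^\perp$, and its eigenvalues on $\mathcal R_d$ are at least $1/(L\Gamma^2)$.

*Step 3: regularization.* By Step 2,

$$\big\|I-\tau(V_0V_0^*+\tau I)^{-1}-\Pi_d\big\|\le\tau L\Gamma^2=\xi/2 .$$

By (10), $\|\tilde V-V_0\|\le2\varepsilon$, so $\|\tilde V\tilde V^*-V_0V_0^*\|\le6LT\varepsilon$. By the resolvent identity, replacing $V_0$ with $\tilde V$ changes the matrix in (6) by at most $6LT\varepsilon/\tau=\xi/2$. ∎

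**Lemma 3.** *With the exact projectors $\Pi_d$, the matrix $P_d$ projects onto $\operatorname{span}\{u_k:r_k\ge d-1\}$, and*

$$\Xi_d=\sum_{k:\,r_k=d-1}(u_ku_k^*)^{\otimes d},\qquad C_d=\sum_{k:\,r_k=d-1}(u_k^*Gu_k)\,u_ku_k^*\quad(d\ge2).$$

*Proof.* The claim on $P_1$ is clear. Assume it for $P_d$. Both $P_d^{\otimes d}$ and $\Pi_d$ are diagonal in the basis $(u_\kappa)$. Their product keeps the overfull tuples all of whose indices have rank at least $d-1$. In such a tuple some $k$ occurs more than $r_k\ge d-1$ times, so the tuple is $(k,\dots,k)$ with $r_k=d-1$. This gives $\Xi_d$. Taking partial traces gives $C_d$ and the claim on $P_{d+1}$. ∎

*Proof of Theorem 1.* With probability at least $1-\delta/2$, Lemma 2 holds for all $d\le D$.

*Eigenvalue gaps.* Consider the at most $q^2$ linear forms $u_k^*Gu_k$ and $u_k^*Gu_k-u_l^*Gu_l$ with $k<l$. Each equals $\operatorname{Tr}(GE)$ for a Hermitian $E$ with $\|E\|_F\ge1$. So one of its $q^2$ real coefficients has modulus at least $1/q$, and the form has modulus below $\gamma$ with probability at most $q\gamma$. Hence, with probability at least $1-\delta/2$, the numbers $u_k^*Gu_k$ are $\gamma$-separated from each other and from $0$.

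*Error propagation.* Put $e_d=K^{d-1}\xi$, so that $\xi\le e_d\le1/d$. We show by induction that the computed matrix $\tilde P_d$ satisfies $\|\tilde P_d-P_d\|\le e_d$.

Since $\|\tilde\Pi_d\|\le1$,

$$\|\tilde\Xi_d-\Xi_d\|\le(1+e_d)^d-1+\xi\le3de_d .$$

A partial trace enlarges the norm by a factor of at most $q^{d-1}$. Including rounding, the error in $P_{d+1}$ is therefore at most $(2+3dq^{d-1})e_d\le e_{d+1}$.

Using $\|G\|\le2q$, the error in $C_d$ is at most $3K^D\xi=\eta\gamma/8$. By Lemma 3 and Weyl's inequality, step 4 selects exactly the eigenvalues belonging to the indices with $r_k=d-1$. By the Davis–Kahan theorem, each selected eigenprojector is within $\eta/7$ of the corresponding $u_ku_k^*$. Adding the numerical error $\eta/2$ gives the asserted accuracy.

*Precision.* The chosen constants satisfy

$$\log Q=O\big(rL_*(L_*+r\log H)+r\log(\varrho/\delta)+\log(1/\eta)\big).$$

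Each $c_J$ is a $d\times d$ determinant with entries of modulus at most $R$. So $\log Q+O(r\log(rR))$ bits of the input suffice to produce admissible $a$, $b$ and $\tilde V$. All numbers used have $\mathrm{poly}(L_*,B)$ bits, which gives the running time. ∎

### B Proofs of Theorem 2 and Corollary 1

*Part (i).* Apply Theorem 1 with $H=1$, $|\Sigma|\le q^2$ and $\eta=\Delta/8$. Every entry of a projector $u_ku_k^*$ has the form $\sigma\overline{\sigma'}$, so equality between such entries can now be tested exactly.

Let $f$ be a row of $F$ with distinct entries, and fix $t_0$ with $f(t_0)\ne0$. The vector $\psi(t)=f(t)\overline{f(t_0)}$ has distinct entries. Its shuffle $\psi\circ\pi$ is a column of one of the recovered projectors.

Examine all $q^2$ columns of these projectors. A column that is a rearrangement of $\psi$ defines a unique candidate order $\pi'$. Accept $\pi'$ if the projectors $f_k^{\pi'}(f_k^{\pi'})^*$ form the recovered set. The order $\pi$ is accepted, and every accepted order is equivalent to $\pi$.

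*Part (ii).* Take $d=D$, so that $\mathcal R_D=\operatorname{span}\{u_k^{\otimes D}\}$. There are finitely many vectors $z$ of the form $f_k^{\pi'}$. Letting $\theta\to0$ in Lemma 1 shows that almost surely, for all of them, $c\cdot z^{\otimes D}=0$ implies $z^{\otimes D}\in\mathcal R_D$.

Let $(\mathcal X,\pi')$ be feasible with $\operatorname{rank}_{\pi'}(\mathcal X)\le r$. Since $\mathcal X$ agrees with $\mathcal M$ on the window, (5) gives $c\cdot z^{\otimes D}=0$ for each $z=f_k^{\pi'}$. Write $z=\sum_lz_lu_l$. Membership of $z^{\otimes D}$ in $\mathcal R_D$ forces $z_l^{D-1}z_{l'}=0$ for $l\ne l'$. So $z$ is proportional to a single $u_l$, and $\pi'$ is equivalent to $\pi$.

The leading $r\times r$ block of every $A_kB_k^T$ is almost surely invertible. Hence the minimum in both (1) and (2) equals $r$, and the claim follows.

*Part (iii).* The set $\Omega$ contains the window. In an order equivalent to $\pi$, the first $r$ rows and columns of each transformed slice $Z$ are known, and its leading $r\times r$ block is invertible. The only completion of rank at most $r$ is

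$$Z=Z_{:,[r]}\,\big(Z_{[r],[r]}\big)^{-1}Z_{[r],:}.$$

Together with (ii), this proves the claim.

*Part (iv).* Let $\omega=e^{2\pi i/q}$. The first column of the projector of frequency $k$ has entries $\omega^{k(\pi(j)-\pi(1))}/q$. They are distinct exactly when $\gcd(k,q)=1$. By hypothesis, some recovered projector has this property. The exponents in any such column form an order equivalent to $\pi$.

*The two transforms.* The row of frequency one has distinct entries for both the DFT and the DCT. For the DFT, the numbers $q\,\sigma\overline{\sigma'}$ are $q$-th roots of unity, which gives $\Delta=4/q^2$.

For the DCT, each $\sqrt{2q}\,\sigma$ is $\sqrt2$ or twice the cosine of a multiple of $\pi/(2q)$. Thus $2q$ times a nonzero difference of two products is a nonzero algebraic integer in the $8q$-th cyclotomic field. This field has degree at most $4q$, and all conjugates of the number have modulus at most $8$. Its algebraic norm has modulus at least $1$, so the number has modulus at least $8^{-4q}$. ∎

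*Proof of Corollary 1.* For (a), merge the modes $3,\dots,h$. The resulting basis is the Kronecker product of the shuffled bases, and its entries lie in a known set of at most $q^2$ numbers. Apply Theorem 1 with $\eta=\Delta/(8q)$, where $\Delta$ is the smallest separation among the modes. Partial traces of the recovered projectors give the projectors of each mode to accuracy $\Delta/8$. The matching step of part (i) then applies to each mode.

For (b), the basis is a shuffled block-diagonal union of DFT bases. Its entries lie in

$$\{0\}\cup\{\ell^{-1/2}e^{2\pi ia/\ell}:\ 0\le a<\ell\le q\}.$$

Apply Theorem 1 with $\eta=1/(2q^2)$. Nonzero entries of the projectors have modulus at least $1/q$, so their supports identify the sequences. The matching step of part (i) then orders each sequence. ∎

### C Proof of Theorem 3

Let $x$ be the given tube, and let $E\subset[q]$ be a set of $m$ positions at which it is unobserved. We first show that the $m$ tubes of $\mathcal M$, restricted to $E$, are almost surely linearly independent.

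The determinant of these restrictions is a polynomial in the formal variables of Lemma 1. The $q\times m$ matrix $(\overline{u_k(j)})_{k\in[q],\,j\in E}$ has orthonormal columns, so it has $m$ independent rows $k_1,\dots,k_m$. Set $A_{k_i}B_{k_i}^T$ equal to the $i$-th matrix unit, which is possible because $r_{k_i}\ge1$, and set all other factors to zero. The determinant is then nonzero. It is therefore a nonzero polynomial in the real parameters, and it vanishes with probability zero.

Consequently there is a real unit vector $z$, supported on $E$, that is orthogonal to the other $m-1$ tubes but not to $x$. The reflection $O=I-2zz^T$ fixes all the other tubes. It changes $x$, but only at positions in $E$. ∎

### D Proof of Theorem 4

We reduce from 3-Partition, which is strongly NP-complete [20]. The input consists of $3N$ polynomially bounded integers $a_i$, and the question is whether they can be split into triples of sum $S$. Replacing $a_i$ with $x_i=3a_i-S$ makes the target zero.

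Choose a prime $\nu$ with $N+2\le\nu\le2N+4$, and put $W=1+3\max_i|x_i|$. Append $\nu-1-N\ge1$ copies of the triple $(W,W,-2W)$. A zero-sum triple consists either of three original numbers or of $W,W,-2W$, so the answer is unchanged.

Put $q=3\nu$. Form one slice $\operatorname{diag}(x_i,0)$ for each of the $3(\nu-1)$ numbers, and three special slices $\operatorname{diag}(0,1)$. In a given order, let $x$ and $y$ be the two diagonal tubes, viewed as functions on $\mathbb Z_q$. The tubal rank is at most $1$ exactly when $\hat x(k)\hat y(k)=0$ for all $k$.

Let $a,b,c$ be the positions of the special slices. If they form a coset of $\{0,\nu,2\nu\}$, the condition says that $x$ sums to zero on every coset. Such an order exists exactly when the 3-Partition instance is solvable. It remains to show that the condition forces $a,b,c$ to form a coset.

Whenever $\hat x(k)\ne0$, we have $\omega^{ka}+\omega^{kb}+\omega^{kc}=0$. These three points are then equally spaced on the circle, so $\nu$ divides both $k(b-a)$ and $k(c-a)$. If some such $k$ is not a multiple of $\nu$, then $a,b,c$ form a coset.

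Otherwise $\hat x$ is supported on multiples of $\nu$, so $x$ has period $3$. Since $x\ne0$, some such $k$ exists, and the equal spacing shows that $a,b,c$ are distinct modulo $3$. But $x$ vanishes at $a,b,c$, so $x=0$, a contradiction. ∎
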